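\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{When Data Augmentation can be Annealed for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanin and Sun showed that gradient descent for linear regression reaches the same minimizer from every initialization when additive noise and the learning rate are suitably annealed to zero. They left geometric transformations and kernels open. We show that the conclusion fails in both settings. For three $7\times7$ images augmented by shifts drawn uniformly from a shrinking square, no joint schedule of learning rate and shift size gives a limit independent of the initialization.

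We then characterize the vanishing augmentations on a matrix Lie group whose proxy optima stay bounded on all datasets. For analytic families, these are exactly the augmentations that can be annealed monotonically. If a fixed non-degenerate law is rescaled, it must be an affine image of a Gaussian, gamma, beta or ball law. Every centered law can be repaired by composition. Reaching strength $\sigma$ in order $\sigma^{-2}$ independent small steps always suffices, and for non-elliptical laws in dimension at least two, that many steps are necessary.
\end{abstract}

\section{Introduction}

An overparametrized model has many minimizers, and data augmentation is one way of choosing among them. An augmentation of fixed strength changes the objective, so it is natural to let the strength decay during training. Hanin and Sun \cite{HS} analyzed this procedure for linear regression. For additive Gaussian noise they found joint schedules of learning rate and strength under which gradient descent converges to the minimum norm interpolator from any starting point. They also remarked that the law of the noise is inessential.

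Their general convergence theorem covers geometric transformations as well, provided that the minimizers of the expected augmented losses trace out a path of finite length. They left the resulting limit to future work, suggested that such transformations could be treated like additive noise, and proposed an extension to kernels. We determine how far this program can go by answering two questions:
\begin{enumerate}
\item Which geometric augmentations admit a successful joint schedule on every dataset?
\item If an augmentation does not, can composing several copies repair it, and how many are needed?
\end{enumerate}
We use the model of \cite{HS}. The inputs $x_i\in\R^n$ are the $N$ columns of $X$. Output coordinates are trained separately, so we take scalar labels $y\in\R^N$. With $X_t$ the augmented inputs at step $t$, the loss and the update are
\begin{equation}\label{eq:gd}
\cL(w)=\frac1N|X^\cT w-y|^2,\qquad w_{t+1}=w_t-\frac{2\eta_t}{N}X_t(X_t^\cT w_t-y).
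\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item We give a necessary and sufficient condition for the optima of the expected losses to stay bounded on all datasets as the augmentation vanishes (Theorem \ref{thm:criterion}). For analytic families, we show that no monotone schedule can compensate for unbounded optima (Theorem \ref{thm:dyn}).
\item We classify the laws that can be annealed by rescaling (Theorem \ref{thm:scale}). Uniform shifts in a disc can be. Uniform shifts in a square cannot, even by non-monotone schedules (Theorem \ref{thm:images}). For a polynomial kernel, the failure occurs on an open dense set of two-point datasets (Proposition \ref{prop:kernel}).
\item We find the sharp number of compositions, $M\asymp\sigma^{-2}$, that repairs a non-elliptical law (Theorem \ref{thm:compose}). In particular, being asymptotically Gaussian is not enough.
\end{enumerate}

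\section{Related Work}

The expansion of a weak augmentation into a derivative penalty goes back to \cite{Bishop,Leen} and was developed for kernels in \cite{Dao}. The effect of a fixed augmentation on generalization in linear models is studied in \cite{Wu,Lin}. Vanishing augmentation is analyzed in \cite{HS}, and SGD with a vanishing ridge penalty in \cite{KWD}. In the cases worked out in these two papers, the penalty is of ridge type and the regularized optima converge. Our obstruction comes from the terms beyond the leading penalty.

Following a least squares solution as the sampling measure shrinks is a problem of best local approximation \cite{CSS}. Its closest studied relative is the flat limit of kernel interpolation \cite{DF,BU}, whose linear systems are essentially ours for a single image under shifts. There, Driscoll and Fornberg \cite{DF} found divergence on special node sets, Schaback \cite{Schaback} proved that the Gaussian kernel always converges, and Fornberg, Larsson and Wright \cite{FLW} observed that Bessel kernels also appear immune to divergence. Bessel kernels are Fourier transforms of ball laws, so these works anticipate two of the laws in Theorem \ref{thm:scale}. Our setting adds non-commuting transformations, laws that change with the strength, and the dynamics of gradient descent. It also allows several datapoints, which produces divergence already for one-parameter groups.

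The proofs borrow the duality between lowest and highest order terms from de Boor and Ron \cite{dBR}. They also use the classical link between Stein identities, Pearson laws and Rodrigues formulas (see \cite{DZ}), and the device of bounding the gradient noise by the Hessian \cite{BM}.

\section{Annealing geometric augmentations for linear models}\label{sec:general}

Let $G$ be a connected closed group of invertible real matrices, of dimension $d\ge1$. Fix a basis $B_1,\dots,B_d$ of its Lie algebra and write $\exp(\theta)=\exp(\sum_a\theta_aB_a)$ for $\theta\in\R^d$. A \emph{dataset} consists of $(X,y)$ and a continuous representation $\rho$ of $G$ on $\R^n$, where $n$ and $N$ are arbitrary. There are two main examples.
\begin{itemize}
\item \textbf{Label-preserving transformations:} $G$ acts by sub-pixel cyclic shifts of images, linear color changes, or rotations of point clouds.
\item \textbf{Additive noise with a polynomial kernel:} $G=\R^d$ translates the raw input, and so acts linearly on its polynomial features.
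\end{itemize}

An \emph{augmentation} is a family of random elements $g_\sigma\in G$, indexed by a set of strengths $\sigma>0$ that accumulates at $0$. The columns of $X_t$ are $\rho(g_{t,i})x_i$, where the $g_{t,i}$ are independent and distributed as $g_{\sigma_t}$. For functions on $G$ we write $\E_\sigma f=\E f(g_\sigma)$ and $\langle f,h\rangle_\sigma=\E_\sigma[f\cdot h]$, with norm $\|\cdot\|_\sigma$. The expected augmented loss, or \emph{proxy loss}, is
\[
\overline{\cL}_\sigma(w)=\frac1N\|f_w-y\|_\sigma^2,\qquad f_w(g):=\big(w\cdot\rho(g)x_i\big)_{i=1}^N .
\]
Let $w_\sigma^*$ be its minimum norm minimizer, the \emph{proxy optimum}. Training changes only the component of $w_t$ in $V_\parallel:=\operatorname{span}\{\rho(g)x_i:g\in G,\ i\le N\}$, so we always take $w_t\in V_\parallel$.

A \emph{schedule} is a pair of deterministic positive sequences $\eta_t,\sigma_t\to0$. It is \emph{monotone} if $\sigma_t$ is non-increasing. It \emph{selects} $w_\infty$ if $w_t\to w_\infty$ in probability for every sufficiently large starting time $t_0$ and every $w_{t_0}\in V_\parallel$. The hypotheses of the following theorem are unaffected by discarding finitely many steps, so it gives selection in this sense.

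\begin{theorem}[{\cite[Theorem 3.1]{HS}}]\label{thm:HS}
Suppose that $\eta_t\to0$, that $\E[X_tX_t^\cT]$ has column span $V_\parallel$ for all $t$, and that
\begin{equation}\label{eq:length}
\sum_t|w^*_{\sigma_{t+1}}-w^*_{\sigma_t}|<\infty .
\end{equation}
Suppose also that $\sum_t\eta_t\lambda_{\min,V_\parallel}(\E[X_tX_t^\cT])=\infty$ and
\[
\sum_t\eta_t^2\,\E\big[\|X_tX_t^\cT-\E[X_tX_t^\cT]\|_F^2+|X_ty-\E[X_ty]|^2\big]<\infty .
\]
Then $w_t\to\lim_tw^*_{\sigma_t}$ in probability from any initialization in $V_\parallel$.
\end{theorem}

We will see that \eqref{eq:length} is the condition that cannot always be arranged. We call an augmentation \emph{stable} if $\limsup_{\sigma\to0}|w_\sigma^*|<\infty$ for every dataset.

\subsection{A general criterion for stability}

Let $\cA$ be the set of functions $g\mapsto w\cdot\rho(g)x$, over all finite-dimensional $\rho$ and all $w,x$. It is an algebra of analytic functions, and it is closed under the derivatives
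\[
D_af(g)=\frac{d}{ds}f(ge^{sB_a})\Big|_{s=0}.
\]
Let $\cA_j$ consist of the $f\in\cA$ with $f(\exp\theta)=O(|\theta|^j)$. For such $f$, let $f^{[j]}$ be the degree $j$ term of the Taylor series of $f(\exp\theta)$. A family $f_\sigma$ is \emph{bounded} if, for small $\sigma$, it stays in a bounded subset of a fixed finite-dimensional subspace of $\cA$.

A law $\mu$ on $\R^d$ is \emph{admissible} if $\int e^{c|\xi|}d\mu<\infty$ for some $c>0$ and no non-zero polynomial vanishes $\mu$-almost everywhere. The next definition says that $g_\sigma$ looks like $\exp(\sigma\xi)$, with $\xi\sim\mu$, to leading order.

\begin{definition}
An augmentation has \emph{shape} $\mu$ if $\mu$ is admissible and, as $\sigma\to0$,
\begin{equation}\label{eq:shape}
\sigma^{-j}\E_\sigma f\to\int f^{[j]}d\mu\qquad\text{for all $j\ge0$ and $f\in\cA_j$.}
\end{equation}
A \emph{Stein pair of accuracy $L$} consists of bounded families $\phi$ and $s=(s_1,\dots,s_d)$ in $\cA$, indexed by $\sigma$, such that $\|\phi\|_\sigma\asymp\sigma^2$ and
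\begin{equation}\label{eq:stein}
\E_\sigma[\phi\,D_ah]=\E_\sigma[s_ah]+O(\sigma^L)\qquad\text{for each $h\in\cA$ and $a\le d$.}
\end{equation}
\end{definition}

\begin{theorem}\label{thm:criterion}
For each $G$ there is a sequence of test datasets, each with $d+1$ linearly independent inputs, such that the following are equivalent for every augmentation that has a shape:
\begin{enumerate}
\item[(a)] The augmentation is stable.
\item[(b)] The proxy optimum stays bounded as $\sigma\to0$ on each test dataset.
\item[(c)] There is a Stein pair of accuracy $L$ for every $L\ge5$.
\end{enumerate}
\end{theorem}

Condition (c) involves no data. It asks for an integration by parts formula with a single scalar weight, whose coefficients do not blow up. On the test datasets, \eqref{eq:stein} is just the normal equation. Conversely, iterating \eqref{eq:stein} turns each linear relation among the infinitesimal transforms of the inputs into a bounded function that is nearly orthogonal to all predictors. These functions suffice to represent the residual.

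\subsection{Scheduling cannot compensate for instability}

Call an augmentation \emph{analytic} if there is an integer $k\ge1$ such that, for each $f\in\cA$ and small $\sigma$, the expectation $\E_\sigma f$ is a convergent power series in $\sigma^{1/k}$. For a dataset with $X\ne0$, let $m$ be the largest order of vanishing at $\Id$ of a non-zero $f_w$.

\begin{theorem}\label{thm:dyn}
Fix an analytic augmentation that has a shape, and fix a dataset. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] As $\sigma\to0$, $w_\sigma^*$ converges to a minimizer of $\cL$. Every monotone schedule with $\sum\eta_t^2<\infty$ and $\sum\eta_t\sigma_t^{2m}=\infty$ selects this minimizer.
\item[(b)] We have $|w_\sigma^*|\asymp\sigma^{-\ell}$ for some $\ell>0$, and no monotone schedule selects any point.
\end{enumerate}
In case (b), suppose that all small strengths are available, and take $\eta_t=t^{-2/3}$ and $\sigma_t=t^{-\gamma}$ with $0<\gamma<1/(6m+3\ell)$. Then $\E|w_t-w^*_{\sigma_t}|^2\to0$ from any sufficiently late start. Thus $|w_t|$ grows like $t^{\ell\gamma}$, although $\E\cL(w_t)\to0$ if the data can be interpolated.
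\end{theorem}

For a stable analytic augmentation, one schedule therefore works for all datasets: take $\eta_t=t^{-2/3}$ and let $\sigma_t$ decrease to $0$ no faster than $1/\log t$. The divergent power law schedule in the theorem satisfies every hypothesis of Theorem \ref{thm:HS} except \eqref{eq:length}.

\section{Special Case: Rescaling a Fixed Law}

The direct analog of annealed additive noise is $g_\sigma=\exp(\sigma\xi)$ with $\xi\sim\mu$. Call $\mu$ \emph{classical} if it is an invertible affine image of a law with density proportional to one of the following, where $a,b>-1$:
\[
\begin{array}{lll}
\text{any }d: & e^{-|\xi|^2/2}\ \text{(Gaussian)}, & (1-|\xi|^2)^a\,\mathbf 1_{|\xi|<1}\ \text{(ball)};\\[3pt]
d=1: & \xi^ae^{-\xi}\,\mathbf 1_{\xi>0}\ \text{(gamma)}, & (1-\xi)^a(1+\xi)^b\,\mathbf 1_{|\xi|<1}\ \text{(beta)}.
\end{array}
\]

\begin{theorem}\label{thm:scale}
Let $\mu$ be admissible and $g_\sigma=\exp(\sigma\xi)$. For every $G$, the following are equivalent: the augmentation is stable; every dataset has a monotone schedule that selects a point; $\mu$ is classical.
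\end{theorem}

For example, planar rotation by a uniform angle can be annealed on all datasets, while rotation by a triangularly distributed angle cannot.

\subsection{Three images on which every schedule fails}

Identify a $7\times7$ image with its trigonometric interpolant on $G=(\R/2\pi\mathbb Z)^2$, which has frequencies $|k_1|,|k_2|\le3$. Let $G$ act by shifts on images with two channels. For $a=1,2$, let $x_a$ have a single unit pixel at the origin of channel $a$. Set
\[
x_0=\sum_{a=1}^2\partial_{\theta_a}\rho(\theta)x_a\big|_{\theta=0},\qquad (y_0,y_1,y_2)=(1,0,0).
\]
These three inputs are linearly independent in $\R^{98}$.

\begin{theorem}\label{thm:images}
On this dataset, with shifts uniform in $[-\sigma_t,\sigma_t]^2$, no schedule selects any point, whether or not it is monotone.
\end{theorem}

The reason is short. The predictors satisfy $f_0=\partial_1f_1+\partial_2f_2$, so interpolation requires $\partial_1f_1+\partial_2f_2=1$ at the origin. A schedule that forgets its initialization must also balance the forces of order $\sigma^2$ and $\sigma^4$. These require $\partial_1f_1=\partial_2f_2$ and $\E[\xi_1^4]\,\partial_1f_1=3\E[\xi_1^2\xi_2^2]\,\partial_2f_2$. The three equations are consistent for a Gaussian or a disc, but not for a square.

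\subsection{Generic failure for a polynomial kernel}

The three images satisfy an exact linear relation. With a kernel, the feature map can supply such relations by itself.

\begin{prop}\label{prop:kernel}
Consider regression by polynomials of degree at most $5$ on $\R^2$, with additive input noise uniform in $[-\sigma,\sigma]^2$. Take any two distinct points with different labels, such that the line through them is parallel to neither a side nor a diagonal of the square. Then case (b) of Theorem \ref{thm:dyn} holds with $\ell=2$.
\end{prop}

\section{Special Case: Composing Many Small Transformations}

Since Gaussian laws are stable, one may hope to repair a law through the central limit theorem. For independent $\xi^{(i)}\sim\mu$ and an integer $M=M_\sigma\ge1$, let
\begin{equation}\label{eq:compose}
g_\sigma=\exp(\eps\xi^{(1)})\cdots\exp(\eps\xi^{(M)}),\qquad\eps=\sigma/\sqrt M .
\end{equation}
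This has Gaussian shape whenever $\mu$ is centered and admissible and $M\to\infty$. Stability requires more. Call $\mu$ \emph{elliptical} if it is an affine image of an orthogonally invariant law.

\begin{theorem}\label{thm:compose}
Let $G$ be arbitrary and let $\mu$ be centered and admissible.
\begin{enumerate}
\item[(a)] If $\liminf_{\sigma\to0}M\sigma^2>0$, then \eqref{eq:compose} is stable.
\item[(b)] If $\liminf_{\sigma\to0}M\sigma^2=0$, $d\ge2$ and $\mu$ is not elliptical, then \eqref{eq:compose} is not stable.
\end{enumerate}
In particular, let $d\ge2$, let $\mu$ be non-elliptical, and let $\sigma=M^{-\gamma}$ with $\gamma>0$ rational. Then every dataset has a monotone schedule that selects a point if and only if $\gamma\le1/2$.
\end{theorem}

The threshold depends neither on the group nor on how many moments $\mu$ shares with a Gaussian. Since $M\sigma^2=(M\eps)^2$, it says that the total length of the random walk must stay bounded below while its typical displacement tends to zero.

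\section{Discussion and Limitations}

For geometric augmentations, the law of the transformation decides whether any monotone schedule can succeed on all datasets. A search over learning rates and strengths alone can therefore fail. A different remedy is to keep the strength fixed and anneal the probability $\pi$ of augmenting. The proxy loss is then $(1-\pi)\cL+\pi\overline\cL_\sigma$. In a basis that diagonalizes both quadratic forms, each coordinate of the optimum is a weighted average of two fixed numbers and is monotone in $\pi$. So the path of optima always has finite length.

Our results concern all datasets at once. Apart from Proposition \ref{prop:kernel}, we do not claim that failure is typical. Non-monotone schedules are ruled out only in Theorem \ref{thm:images}. We do not treat finitely supported laws, and we do not determine the composition threshold for elliptical laws or for $d=1$.

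\section*{Broader Impact}

This work is theoretical. It identifies a way in which weights can diverge while the training loss tends to zero, which may help in diagnosing augmentation policies.

\begin{thebibliography}{99}\small
\bibitem{BM} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem{BU} S. Barthelm\'e and K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.
\bibitem{Bishop} C. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.} 7, 1995.
\bibitem{dBR} C. de Boor and A. Ron. On multivariate polynomial interpolation. \emph{Constr. Approx.} 6, 1990.
\bibitem{CSS} C. Chui, O. Shisha and P. Smith. Best local approximation. \emph{J. Approx. Theory} 15, 1975.
\bibitem{Dao} T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa and C. R\'e. A kernel theory of modern data augmentation. \emph{ICML}, 2019.
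\bibitem{DZ} P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.} 6, 1991.
\bibitem{DF} T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.} 43, 2002.
\bibitem{FLW} B. Fornberg, E. Larsson and G. Wright. A new class of oscillatory radial basis functions. \emph{Comput. Math. Appl.} 51, 2006.
\bibitem{HS} B. Hanin and Y. Sun. How data augmentation affects optimization for linear regression. \emph{NeurIPS}, 2021. arXiv:2010.11171.
\bibitem{KWD} S. Kassing, S. Weissmann and L. D\"oring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434.
\bibitem{Leen} T. Leen. From data distributions to regularization in invariant learning. \emph{Neural Comput.} 7, 1995.
\bibitem{Lin} C.-H. Lin, C. Kaushik, E. Dyer and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: an implicit spectral regularization perspective. arXiv:2210.05021.
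\bibitem{Schaback} R. Schaback. Multivariate interpolation by polynomials and radial basis functions. \emph{Constr. Approx.} 21, 2005.
\bibitem{Wu} S. Wu, H. Zhang, G. Valiant and C. R\'e. On the generalization effects of linear transformations in data augmentation. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Analytic lemmas}

Throughout the appendices, $\sigma$ is small and constants do not depend on it. An estimate that is linear in $h$ and holds for each fixed $h\in\cA$ also holds for bounded families, by expanding in a basis.

\subsection{Orders and profiles}

Let $z_a(g)$ be linear functions of the entries of $g-\Id$ such that $z(\exp\theta)=\theta+O(|\theta|^2)$. They lie in $\cA_1$ and form a chart near $\Id$. Hence each $h\in\cA$ agrees modulo $\cA_{L+1}$ with a polynomial in $z$ of degree at most $L$. Leading terms multiply. For $j\ge1$ and $f\in\cA_j$, we have $D_af\in\cA_{j-1}$ and $(D_af)^{[j-1]}=\partial_af^{[j]}$.

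Fix an augmentation with shape $\mu$. We say that a family $f_\sigma$ has \emph{order $j$ and profile $P$} if
\[
f_\sigma=\sum_{i=0}^j\sigma^{j-i}f_{\sigma,i}\qquad\text{and}\qquad P=\sum_{i=0}^jf_{0,i}^{[i]},
\]
where $f_{\sigma,i}\to f_{0,i}$ within a finite-dimensional subspace of $\cA_i$. The following rules are immediate from the definition and \eqref{eq:shape}. We apply them componentwise to vector-valued functions.
\begin{itemize}
\item Under products, orders add and profiles multiply.
\item If $j\ge1$, then $D_af_\sigma$ has order $j-1$ and profile $\partial_aP$. The family $f_\sigma$ itself also has order $j-1$, with profile $0$.
\item We have $\sigma^{-j}\E_\sigma f_\sigma\to\int P\,d\mu$.
\item The family $f_\sigma$ converges to $f_{0,j}\in\cA_j$, and $f_{0,j}^{[j]}$ is the degree $j$ part of $P$.
\end{itemize}

\begin{lemma}\label{lem:graded}
Let $F\subset\cA^N$ be a finite-dimensional space with a fixed norm $|\cdot|_F$. Let $m$ be the largest integer with $F\cap\cA_m^N\ne0$. Then, for $f\in F$,
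\[
\|f\|_\sigma\ge c\sigma^m|f|_F,\qquad |f(\Id)|\le C\|f\|_\sigma,\qquad\E_\sigma|f|^4\le C\|f\|_\sigma^4 .
\]
If $f_\sigma\in F$ is bounded and $\|f_\sigma\|_\sigma=O(\sigma^j)$, then every sequence $\sigma\to0$ has a subsequence along which $f_\sigma$ has order $j$ and some profile.
\end{lemma}

\begin{proof}
The functions are analytic and $G$ is connected, so $m$ is finite. Choose a basis $e_k\in\cA_{j_k}^N$ of $F$ whose leading terms $e_k^{[j_k]}$ are linearly independent. By \eqref{eq:shape}, the Gram matrix of the $\sigma^{-j_k}e_k$ converges to the Gram matrix of these leading terms in $L^2(\mu)$. The latter is positive definite by admissibility. Therefore
\begin{equation}\label{eq:graded}
\Big\|\sum_kc_ke_k\Big\|_\sigma\asymp\sum_k|c_k|\sigma^{j_k}.
\end{equation}
Together with $\E_\sigma|e_k|^4=O(\sigma^{4j_k})$, this gives the three inequalities. In the last claim, the coefficients satisfy $c_k=O(\min\{1,\sigma^{j-j_k}\})$. Group the terms by $\min\{j_k,j\}$ and pass to a convergent subsequence.
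\end{proof}

\subsection{The Pearson identity}

We consider polynomials $\tau$ of degree at most $2$ and affine maps $\lambda:\R^d\to\R^d$ satisfying
\begin{equation}\label{eq:pearson}
\int\tau\,\nabla P\,d\mu=\int\lambda P\,d\mu .
\end{equation}
The next lemma is classical for $d=1$ (see \cite{DZ}). We include a proof for all $d$.

\begin{lemma}\label{lem:pearson}
Let $\mu$ be admissible, with mean $\bar\xi$ and covariance $\Sigma$.
\begin{enumerate}
\item[(i)] The pairs $(\tau,\lambda)$ satisfying \eqref{eq:pearson} for $\deg P\le3$ form a space of dimension at most one. A non-zero pair has $\lambda=\kappa\Sigma^{-1}(\xi-\bar\xi)$ with $\kappa=\int\tau\,d\mu\ne0$.
\item[(ii)] Some non-zero pair satisfies \eqref{eq:pearson} for all polynomials if and only if $\mu$ is classical. In that case $\tau/\kappa>0$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Testing with $\deg P\le1$ gives the formula for $\lambda$. If $\kappa=0$, then $\lambda=0$, so $\tau$ is orthogonal to all quadratics and vanishes. This proves (i).

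For the Gaussian, ball, gamma and beta densities $\varrho$, take $\tau=1$, $1-|\xi|^2$, $\xi$ and $1-\xi^2$ respectively. Then $\tau\varrho$ vanishes on the boundary of the support and $\nabla(\tau\varrho)/\varrho$ is affine. Integration by parts gives \eqref{eq:pearson}. The existence of a pair is invariant under affine maps. For the converse we may therefore assume $\bar\xi=0$, $\Sigma=\Id$, $\lambda=\xi$ and $\kappa=1$. By the exponential moment and analytic continuation, \eqref{eq:pearson} extends to $P=e^{p\cdot\xi}$ for complex $p$ with small real part.

\emph{Case $d\ge2$.} We have $\nabla_p\E e^{p\cdot\xi}=p\,\E[\tau e^{p\cdot\xi}]$, so both $\E e^{p\cdot\xi}$ and $\E[\tau e^{p\cdot\xi}]$ are radial in $p$. Thus $\mu$ and $\tau\mu$ are orthogonally invariant. By admissibility, $\tau=A+B|\xi|^2$, and $A+Bd=1$. Put $m_k=\E|\xi|^{2k}$. Testing the $a$-th component of \eqref{eq:pearson} with $\xi_a|\xi|^{2k}$ and summing over $a$ gives
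\[
(A-2kB)\,m_{k+1}=(d+2k)A\,m_k .
\]
Taking $k=1$ shows that $A\neq0$. With $\beta=-B/A$, we get $(1+2k\beta)m_{k+1}=(d+2k)m_k$. Positivity of all $m_k$ gives $\beta\ge0$, and $m_2>m_1^2$ gives $\beta<1/d$. If $\beta=0$, the moments are Gaussian. Otherwise $\beta|\xi|^2$ has the moments of $\mathrm{Beta}(\frac d2,\frac1{2\beta}-\frac d2)$, and $\mu$ is a ball law.

\emph{Case $d=1$.} As distributions, $(\tau\mu)'=-\xi\mu$. So $\tau\mu$ has density $\nu(\xi)=\int_{(\xi,\infty)}u\,d\mu(u)$. This density is locally bounded below by positive constants on the interior $J$ of the convex hull of the support. Since $\nu/|\tau|$ must be integrable, $\tau$ has no zero in $J$, and hence $\tau>0$ there. An atom of $\mu$ could only lie at an endpoint where $\tau=0$. But then $\nu$ would have a positive limit at that endpoint, again contradicting integrability.

Thus $\mu$ has density $\nu/\tau$, with $\nu'/\nu=-\xi/\tau$, and $\nu\to0$ at each finite endpoint. This forces $\tau=0$ at each finite endpoint. If $J$ is unbounded, then $\deg\tau\le1$, since otherwise the density would decay only polynomially. Integrating now gives a Gaussian, gamma or beta law according as $J$ is a line, a half-line or a bounded interval.
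\end{proof}

\begin{lemma}\label{lem:limit}
Suppose an augmentation with shape $\mu$ has Stein pairs of every accuracy $L\ge5$. Then $\mu$ is classical. For each such pair, every sequence $\sigma\to0$ has a subsequence along which $\phi$ and $s$ have orders $2$ and $1$, with profiles forming a non-zero solution $(\tau,\lambda)$ of \eqref{eq:pearson} for all polynomials.
\end{lemma}

\begin{proof}
Taking $h=s_a$ in \eqref{eq:stein} gives $\|s_a\|_\sigma^2=O(\sigma^2)$. Lemma \ref{lem:graded} provides the profiles, and $\tau\ne0$ because $\|\phi\|_\sigma\asymp\sigma^2$. Take $h=P(z)$ with $P$ homogeneous of degree $i\le L-2$, and divide \eqref{eq:stein} by $\sigma^{i+1}$. The limit is \eqref{eq:pearson}. By Lemma \ref{lem:pearson}(i), the profiles obtained for different $L$ and different subsequences are proportional. Hence each satisfies \eqref{eq:pearson} in all degrees, and Lemma \ref{lem:pearson}(ii) applies.
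\end{proof}

\section{Analysis of general vanishing augmentations}

\subsection{Proof of Theorem \ref{thm:criterion}}

\paragraph{The test datasets.} Fix $L\ge5$. Let $U$ be the direct sum of the tensor powers of degrees $0,\dots,L$ of the ambient matrix space, with $G$ acting by left multiplication on each factor. Let $v=\bigoplus_l\Id^{\otimes l}$. The functions $g\mapsto u\cdot(gv)$, for $u\in U$, form the space $F$ of polynomials of degree at most $L$ in the entries of $g$.

Let $\rho$ be the action on $U^d$, and let $x_a$ be $v$ placed in the $a$-th summand. Put $x_0=\sum_ad\rho(B_a)x_a$, with labels $y_0=1$ and $y_1=\dots=y_d=0$. The predictors are exactly
\[
\Big(\sum_aD_af_a,\ f_1,\ \dots,\ f_d\Big),\qquad f_a\in F .
\]
Since $1,z_a\in F$, their values at $\Id$ are arbitrary. So the inputs are linearly independent. Clearly (a) implies (b).

\paragraph{(b) implies (c).} Write the optimal predictor as $(1-\phi,s_1,\dots,s_d)$. These families are bounded by (b). The normal equations say that
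\begin{equation}\label{eq:normal}
\E_\sigma[\phi\,D_ah]=\E_\sigma[s_ah]\qquad\text{for }h\in F .
\end{equation}
Since $\cA=F+\cA_{L+1}$, this gives \eqref{eq:stein}. It remains to show that $\|\phi\|_\sigma\asymp\sigma^2$. Comparison with a fixed interpolator gives $\|\phi\|_\sigma+\|s\|_\sigma=O(\sigma)$.

For the upper bound, let $Q$ be the affine Taylor polynomial of $\phi$ in $z$, and put $A=\|Q(z)\|_\sigma$. Then $\|\phi-Q(z)\|_\sigma=O(\sigma^2)$, and $A\asymp|Q(0)|+\sigma|\nabla Q|$ by \eqref{eq:graded}. Let $h=P(z)$, where $\partial_1P=Q$ and $P=0$ on $\{z_1=0\}$. Because $D_1z_c-\delta_{1c}\in\cA_1$, both $\|h\|_\sigma$ and $\|D_1h-Q(z)\|_\sigma$ are $O(\sigma A)$. By \eqref{eq:normal},
\[
A^2=\langle s_1,h\rangle_\sigma-\langle\phi-Q(z),D_1h\rangle_\sigma-\langle Q(z),D_1h-Q(z)\rangle_\sigma\le C\sigma^2A+C\sigma A^2 .
\]
So $A=O(\sigma^2)$, and hence $\|\phi\|_\sigma=O(\sigma^2)$.

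For the lower bound, note that $\sum_aD_as_a=1-\phi$. Every subsequential profile $\lambda$ of $s$ at order $1$ therefore has $\operatorname{div}\lambda=1$, which gives $\|s\|_\sigma\ge c\sigma$. By \eqref{eq:normal}, $\|s\|_\sigma^2=\E_\sigma[\phi(1-\phi)]\le\|\phi\|_\sigma$.

\paragraph{(c) implies (a).} Fix a dataset and put $\cF=\{f_w:w\in\R^n\}$. The map $w\mapsto f_w$ is an isomorphism from $V_\parallel$ to $\cF$. It suffices to show that every sequence $\sigma\to0$ has a subsequence on which the optimal predictor is bounded. Take a Stein pair of accuracy $L=2m+5$ and pass to a subsequence as in Lemma \ref{lem:limit}. By Lemma \ref{lem:pearson}(ii), $c_j:=\int\tau^jd\mu\ne0$ for all $j$.

\emph{Step 1: differential relations.} Fix $0\le j\le m$. Let $\mathcal H_j$ be the space of $\R^N$-valued homogeneous polynomials of degree $j$, and let $\cF^{[j]}=\{f^{[j]}:f\in\cF\cap\cA_j^N\}$. For $q=(q_\alpha)_{|\alpha|=j}$ with $q_\alpha\in\R^N$, write $q(\partial)P=\sum_{|\alpha|=j}q_\alpha\cdot\partial^\alpha P$. Let $I_j$ be the space of $q$ that annihilate $\cF^{[j]}$, so that
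\[
\dim I_j+\dim\cF^{[j]}=\dim\mathcal H_j .
\]
Write $D^\alpha=D_1^{\alpha_1}\cdots D_d^{\alpha_d}$. For $q\in I_j$, the functional $f\mapsto\sum_{|\alpha|=j}q_\alpha\cdot D^\alpha f(\Id)$ vanishes on $\cF\cap\cA_j^N$. This subspace is the common kernel in $\cF$ of the maps $f\mapsto D^\alpha f(\Id)$ with $|\alpha|<j$. We may therefore choose lower coefficients $q_\alpha$, depending linearly on $q$, such that
\begin{equation}\label{eq:relation}
\sum_{|\alpha|\le j}q_\alpha\cdot D^\alpha f=0\qquad\text{for all }f\in\cF
\end{equation}
holds at $\Id$. Left translations preserve $\cF$ and commute with each $D_a$, so \eqref{eq:relation} holds on all of $G$.

\emph{Step 2: a Rodrigues formula.} Let $p$ be a bounded family and $l\ge1$. Applying \eqref{eq:stein} to $\phi^{l-1}ph$ gives
\[
\E_\sigma[\phi^lp\,D_ah]=\E_\sigma[\phi^{l-1}\tilde p\,h]+O(\sigma^L),\qquad
\tilde p=s_ap-(l-1)pD_a\phi-\phi D_ap .
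\]
Start from $p=1$ and $l=j$, and iterate. Each step raises the order of $p$ by one. For $|\alpha|\le j$, we obtain a family $r_\alpha$ of order $2j-|\alpha|$ with $\E_\sigma[\phi^jD^\alpha h]=\E_\sigma[r_\alpha h]+O(\sigma^L)$. Hence $r_\sigma^q:=\sum_{|\alpha|\le j}r_\alpha q_\alpha$ has order $j$ and a profile $R^q$ that is linear in $q$. For $h\in\cA^N$,
\begin{equation}\label{eq:rod}
\langle r_\sigma^q,h\rangle_\sigma=\E_\sigma\Big[\phi^j\sum_{|\alpha|\le j}q_\alpha\cdot D^\alpha h\Big]+O(\sigma^L).
\end{equation}
By \eqref{eq:relation}, $|\langle r_\sigma^q,f\rangle_\sigma|\le C\sigma^L|q|\,|f|_{\cF}$ for $f\in\cF$.

\emph{Step 3: complementary leading terms.} In \eqref{eq:rod}, take $h=P(z)$ with $P$ homogeneous of degree $i\le j$, and divide by $\sigma^{i+j}$. The limit is
\begin{equation}\label{eq:rodlimit}
\int R^q\cdot P\,d\mu=c_j\,q(\partial)P\qquad\text{for }\deg P\le j .
\end{equation}
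Let $Tq$ be the degree $j$ part of $R^q$. If $Tq\in\cF^{[j]}$, then $\int|R^q|^2d\mu=c_j\,q(\partial)Tq=0$. So $R^q=0$, and $q=0$ by \eqref{eq:rodlimit}. Counting dimensions gives
\begin{equation}\label{eq:split}
\mathcal H_j=\cF^{[j]}\oplus T(I_j).
\end{equation}

\emph{Step 4: representing the labels.} As $\sigma\to0$, the family $r_\sigma^q$ converges to an element of $\cA_j^N$ with degree $j$ term $Tq$. Hence the linear maps
\[
\cF\oplus I_0\oplus\dots\oplus I_m\to\cA^N/\cA_{m+1}^N,\qquad(f,q^0,\dots,q^m)\mapsto f+\sum_jr_\sigma^{q^j}
\]
converge. Their limit is surjective, by \eqref{eq:split} and induction on the degree. So they have uniformly bounded right inverses. We can thus write the constant function $y$ as a sum of bounded families $y=f_\sigma+r_\sigma+e_\sigma$, where $f_\sigma\in\cF$, $r_\sigma=\sum_jr_\sigma^{q^j}$ with bounded $q^j$, and $e_\sigma\in\cA_{m+1}^N$.

Let $\Delta=f_{w_\sigma^*}-f_\sigma\in\cF$. The normal equations, Step 2 and Lemma \ref{lem:graded} give
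\[
\|\Delta\|_\sigma^2=\langle r_\sigma+e_\sigma,\Delta\rangle_\sigma\le C\sigma^L|\Delta|_{\cF}+C\sigma^{m+1}\|\Delta\|_\sigma\le C'\sigma^{m+1}\|\Delta\|_\sigma .
\]
By Lemma \ref{lem:graded} again, $|\Delta|_{\cF}=O(\sigma)$. So $w_\sigma^*$ is bounded.\hfill$\square$

\subsection{Moments of the trajectory}

Define $H_\sigma$ and $b_\sigma$ on $V_\parallel$ by
\[
u\cdot H_\sigma w=\tfrac2N\langle f_u,f_w\rangle_\sigma,\qquad u\cdot b_\sigma=\tfrac2N\langle f_u,y\rangle_\sigma .
\]
Lemma \ref{lem:graded} gives $c\sigma^{2m}\Id\preceq H_\sigma\preceq C\Id$, and $w_\sigma^*=H_\sigma^{-1}b_\sigma$. We abbreviate the subscript $\sigma_t$ to $t$. Then \eqref{eq:gd} reads
\[
w_{t+1}=w_t-\eta_t(H_tw_t-b_t)-\eta_tn_t,\qquad\E[n_t\mid w_t]=0 .
\]
The mean $\bar w_t=\E w_t$ obeys the same recursion without $n_t$. Cauchy--Schwarz and the fourth moment bound of Lemma \ref{lem:graded}, applied to $\cF+\R y$, give
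\begin{equation}\label{eq:noise}
\E[(u\cdot n_t)^2\mid w_t]\le C\,\|f_{w_t}-y\|_{\sigma_t}^2\;u\cdot H_tu .
\end{equation}
We take $t_0$ so large that these bounds and $\eta_tH_t\preceq\Id$ hold for all $t\ge t_0$.

\begin{lemma}\label{lem:select}
Suppose a schedule selects $w_\infty$. Then:
\begin{enumerate}
\item[(i)] $\bar w_t\to w_\infty$ for every large $t_0$ and every $w_{t_0}$;
\item[(ii)] no sequence $u_t\in V_\parallel$ with a non-zero limit satisfies $\sum_t(|u_{t+1}-u_t|+\eta_t|H_tu_t|)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_t$ be the covariance of $w_t$, and put $S_t=1+\E|w_t|^2$. By \eqref{eq:noise},
\[
Z_{t+1}\preceq(\Id-\eta_tH_t)Z_t(\Id-\eta_tH_t)+C\eta_t^2S_tH_t .
\]
Since $(\Id-\eta_tH_t)^2+\eta_tH_t\preceq\Id$, induction gives $\|Z_t\|_2\le C\max_{t_0\le s<t}\eta_sS_s$. Suppose $S_t$ is unbounded. Because $\eta_s\to0$, we then have $\|Z_t\|_2=o(S_t)$ along the times at which $S_t$ reaches a new maximum. By Chebyshev's inequality, $|w_t|\to\infty$ in probability along those times, which contradicts selection. So $w_t$ is bounded in $L^2$, and (i) follows by uniform integrability.

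For (ii), suppose such a sequence exists. Consider two mean trajectories whose difference at time $t_0$ is $\Delta_{t_0}=u_{t_0}$. Then $\Delta_{t+1}=(\Id-\eta_tH_t)\Delta_t$, so $|\Delta_t|\le|u_{t_0}|$ and
\[
u_t\cdot\Delta_t\ge|u_{t_0}|^2-|u_{t_0}|\sum_{s\ge t_0}\big(|u_{s+1}-u_s|+\eta_s|H_su_s|\big).
\]
For large $t_0$ the right side is a positive constant. But $\Delta_t\to0$ by (i), a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dyn}}

By Cramer's rule, $H_\sigma^{-1}$ and $w_\sigma^*$ are meromorphic functions of $\sigma^{1/k}$ near $0$.

Suppose $w_\sigma^*$ has no pole. Then it converges, and it satisfies \eqref{eq:length} along monotone schedules. Passing to the limit in $H_\sigma w_\sigma^*=b_\sigma$ shows that the limit minimizes $\cL$. The fourth moments of $X_t$ are bounded and $H_t\succeq c\sigma_t^{2m}\Id$, so Theorem \ref{thm:HS} gives (a).

Otherwise $|w_\sigma^*|\asymp\sigma^{-\ell}$ with $\ell>0$, and $v\cdot w_\sigma^*\to+\infty$ for some unit vector $v\in V_\parallel$. Choose $r$ so that $u_\sigma=\sigma^rH_\sigma^{-1}v$ has a finite non-zero limit. Along a monotone schedule, $u_t$ has bounded variation. We also have $H_tu_t=\sigma_t^rv$ and
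\[
u_t\cdot(\bar w_{t+1}-\bar w_t)=\eta_t\sigma_t^r\;v\cdot(w_t^*-\bar w_t).
\]
Suppose the schedule selects a point. Then $\bar w_t$ is bounded by Lemma \ref{lem:select}(i). Summation by parts shows that the left side has bounded partial sums. The right side is eventually at least $\eta_t\sigma_t^r=\eta_t|H_tu_t|$. Hence $\sum\eta_t|H_tu_t|<\infty$, contradicting Lemma \ref{lem:select}(ii). This proves (b).

For the power law schedule, put $a_t=c\eta_t\sigma_t^{2m}$ and $e_t=\E|w_t-w_t^*|^2$. The bound on $\gamma$ gives
\[
\sum_ta_t=\infty,\qquad\eta_t^2=o(a_t),\qquad|w_{t+1}^*-w_t^*|=O(t^{\ell\gamma-1})=o(a_t).
\]
Since $\|f_{w_t^*}-y\|_{\sigma_t}\le|y|$, \eqref{eq:noise} gives $\E|n_t|^2\le C(1+e_t)$. For large $t$, therefore,
\begin{align*}
e_{t+1}&\le(1+a_t)\big[(1-a_t)^2e_t+C\eta_t^2(1+e_t)\big]+(1+a_t^{-1})|w_{t+1}^*-w_t^*|^2\\
&\le(1-a_t/2)\,e_t+o(a_t),
\end{align*}
and so $e_t\to0$. If an interpolator exists, then $\|f_{w_\sigma^*}-y\|_\sigma=O(\sigma)$. Lemma \ref{lem:graded} then gives $\cL(w_\sigma^*)=O(\sigma^2)$, and hence $\E\cL(w_t)\to0$.\hfill$\square$

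\section{Analysis of rescaled augmentations}

For $f\in\cA$, the function $f(\exp\theta)$ has the form $w\cdot\exp(\sum_a\theta_aA_a)x$. Its Taylor remainder of order $j$ is at most $C|\theta|^je^{C|\theta|}$. By the exponential moment, $g_\sigma=\exp(\sigma\xi)$ is therefore analytic and has shape $\mu$. The following lemma lets us construct Stein pairs in coordinates.

\begin{lemma}\label{lem:chart}
For an augmentation with a shape, let $\zeta=z(g_\sigma)$. If $g_\sigma=\exp(\sigma\xi)$, we also allow $\zeta=\sigma\xi$. Let $L\ge5$. Suppose that $\phi,s_1,\dots,s_d$ are polynomials with bounded degrees and coefficients, that $\E\phi(\zeta)^2\asymp\sigma^4$, and that
\[
\E[\phi(\zeta)\,\partial_cP(\zeta)]=\E[s_c(\zeta)P(\zeta)]\qquad\text{for }\deg P\le L\text{ and }c\le d .
\]
Then there is a Stein pair of accuracy $L$.
\end{lemma}

\begin{proof}
Identify elements of $\cA$ with their Taylor series in the corresponding chart, $z$ or $\theta$. Up to $O(\sigma^L)$, expectations can be computed by truncating these series at any degree $\ge L-1$ and substituting $\zeta$. Write $D_a=\sum_cm_{ac}\partial_c$ in the chart. Apply the hypothesis to the degree $L$ truncation of $m_{ac}h$ and sum over $c$. This gives \eqref{eq:stein} with weight $\phi$ and with $s_a$ replaced by $\sum_c(m_{ac}s_c-\phi\,\partial_cm_{ac})$. Finally, replace these functions by the polynomials in $z$ of degree at most $L$ that have the same $L$-jets.
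\end{proof}

\subsection{Proof of Theorem \ref{thm:scale}}

The first two conditions are equivalent by Theorem \ref{thm:dyn}. If the augmentation is stable, then $\mu$ is classical by Theorem \ref{thm:criterion} and Lemma \ref{lem:limit}. Conversely, let $\mu$ be classical, with $(\tau,\lambda)$ as in Lemma \ref{lem:pearson}(ii). The polynomials $\sigma^2\tau(\theta/\sigma)$ and $\sigma\lambda(\theta/\sigma)$ have bounded coefficients because $\deg\tau\le2$ and $\deg\lambda\le1$. They satisfy the hypotheses of Lemma \ref{lem:chart} for every $L$, so Theorem \ref{thm:criterion} gives stability.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:images}}

The predictors are $f_w=(\partial_1f_1+\partial_2f_2,f_1,f_2)$, where $f_1,f_2$ are arbitrary trigonometric polynomials with frequencies $|k_1|,|k_2|\le3$. Put $A(w)=\partial_1f_1(0)$ and $B(w)=\partial_2f_2(0)$. Let $u$ and $u'$ be the weights with predictor $(0,\partial_2\psi,-\partial_1\psi)$, for $\psi=\sin\theta_1\sin\theta_2$ and $\psi=\sin^3\theta_1\sin\theta_2$ respectively.

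These two predictors are odd in $\theta$ and pointwise orthogonal to $y$. Their leading terms are $(0,\theta_1,-\theta_2)$ and $(0,\theta_1^3,-3\theta_1^2\theta_2)$. Using $\E\xi_a^2=\frac13$ and $\E\xi_a^4=\frac15$, we get
\begin{align*}
\langle f_w-y,f_u\rangle_\sigma&=\sigma^2\big(\tfrac13A(w)-\tfrac13B(w)\big)+O(\sigma^4|w|),\\
\langle f_w-y,f_{u'}\rangle_\sigma&=\sigma^4\big(\tfrac15A(w)-\tfrac13B(w)\big)+O(\sigma^6|w|).
\end{align*}
Suppose a schedule selects $w_\infty$. Since $|H_\sigma u'|=O(\sigma^4)$, Lemma \ref{lem:select}(ii) with $u_t\equiv u'$ forces $\sum\eta_t\sigma_t^4=\infty$. Hence also $\sum\eta_t\sigma_t^2=\sum\eta_t=\infty$.

By Lemma \ref{lem:select}(i), $\bar w_t\to w_\infty$. The increments of $u\cdot\bar w_t$ and $u'\cdot\bar w_t$ are $-2\eta_t/N$ times the displayed expressions at $w=\bar w_t$. Their sums can converge only if both leading coefficients vanish at $w_\infty$. So $A(w_\infty)=B(w_\infty)=0$. In the same way, $\sum\eta_t=\infty$ forces $\nabla\cL(w_\infty)=0$. Then $w_\infty$ interpolates the data, so $A(w_\infty)+B(w_\infty)=1$. This is a contradiction.\hfill$\square$

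\subsection{Proof of Proposition \ref{prop:kernel}}

Let $(c,-s)$ be a unit vector along the line through the two points. Use the coordinates $u=c\theta_1-s\theta_2$ and $v=s\theta_1+c\theta_2$, with the points at $(u,v)=(\pm a,0)$. There is a unique polynomial $Q(u)$ of degree at most $5$ that matches the labels and has $Q'=Q''=0$ at $\pm a$. Its derivative is a non-zero multiple of $(u^2-a^2)^2$, so $Q'''(a)=Q'''(-a)\ne0$. Comparison with $Q$ shows that the optimal residual has norm $O(\sigma^3)$. Since $m\le5$, Lemma \ref{lem:graded} gives $|w_\sigma^*|=O(\sigma^{-2})$. By symmetry of the noise, $w_\sigma^*$ is an even meromorphic function of $\sigma$. It therefore suffices to show that it is unbounded.

Suppose it is bounded. Along a subsequence, the residual has order $3$ and a profile $(R_+,R_-)$. The limiting polynomial agrees with the labels to second order at both points, so it equals $Q$ on the line $v=0$. Hence $R=R_++R_-$ has degree at most $3$ and $\partial_u^3R=2Q'''(a)\ne0$.

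Test the normal equations with the polynomials
\[
v^l\ \ (l\le5),\qquad v^lu(u^2-a^2)\ \ (l\le2),\qquad v^l(u^2-a^2)^2\ \ (l\le1).
\]
Each has degree at most $5$ and the same leading term at the two points. In the limit, $R$ is orthogonal in $L^2(\mu)$ to $v^5$ and to every monomial in $u,v$ of degree at most $3$ other than $u^3$. It follows that $\int RP\,d\mu=\kappa\,\partial_u^3P$ for $\deg P\le3$, with $\kappa\ne0$. If $\Pi$ denotes orthogonal projection onto polynomials of degree at most $3$, we conclude that $\partial_u^3\Pi v^5=0$.

We now compute this quantity. In terms of the monic Legendre polynomials $p_k$,
\[
x^2=p_2+\tfrac13,\quad x^3=p_3+\tfrac35p_1,\quad x^4=p_4+\tfrac67p_2+\tfrac15,\quad x^5=p_5+\tfrac{10}9p_3+\tfrac37p_1 .
\]
So the cubic part of $\Pi(s\theta_1+c\theta_2)^5$ is
\begin{multline*}
\big(\tfrac{10}9s^5+\tfrac{10}3s^3c^2\big)\theta_1^3+\big(\tfrac{30}7s^4c+6s^2c^3\big)\theta_1^2\theta_2\\
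+\big(6s^3c^2+\tfrac{30}7sc^4\big)\theta_1\theta_2^2+\big(\tfrac{10}3s^2c^3+\tfrac{10}9c^5\big)\theta_2^3 .
\end{multline*}
Evaluating at $\theta=(c,-s)$ gives $\frac16\partial_u^3\Pi v^5=\frac{32}{63}s^3c^3(c^2-s^2)$. This is non-zero by hypothesis, a contradiction.\hfill$\square$

\section{Analysis of composed augmentations}

After changing the basis $B_a$, we may assume that $\mu$ has covariance $\Id$. Put $\omega=\sigma^2=M\eps^2$. Let $K(p)=\log\E e^{p\cdot\xi}=\sum_{k\ge2}K_k(p)$, where $K_k$ is homogeneous of degree $k$.

\subsection{Moments and cumulants}

Let $C_k$ be the degree $k$ part of $\log\E\exp(\sum_a\xi_aA_a)$, viewed as a series in non-commuting variables $A_a$. It reduces to $K_k$ when the variables commute. By independence, $\E\rho(g_\sigma)=(\E\rho(\exp\eps\xi))^M$, and so
\begin{equation}\label{eq:semigroup}
\E_\sigma f=(e^{\omega\Lambda}f)(\Id),\qquad\Lambda=\sum_{k\ge2}\eps^{k-2}C_k(D).
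\end{equation}
For each $f\in\cA$, this is a convergent power series in $(\omega,\eps)$ near $0$.

Let $f\in\cA_j$. At $\Id$, words of length less than $j$ in the $D_a$ annihilate $f$, and words of length $j$ act as commuting derivatives of $f^{[j]}$. Since $\omega\eps^{k-2}=\sigma^kM^{1-k/2}$, we get, uniformly in $M$,
\[
\sigma^{-j}\E_\sigma f=\E f^{[j]}\big(M^{-1/2}(\xi^{(1)}+\dots+\xi^{(M)})\big)+O(\sigma).
\]
So the shape is standard Gaussian if $M\to\infty$. If $M$ is constant, the shape is the law of the normalized sum, which is admissible by conditioning on all but one summand. In both cases the shape is centered with covariance $\Id$.

From now on, series in $p$ are formal, and estimates for them are coefficientwise. Let $\Gamma(p)=\log\E_\sigma e^{p\cdot z}=\sum_{k\ge1}\Gamma_k(p)$, split by degree. Each $\Gamma_k$ is a polynomial in the moments of $z$, hence a convergent power series in $(\omega,\eps)$.

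\begin{lemma}\label{lem:cumulant}
The series $\Gamma_k$ contains only monomials $\omega^i\eps^l$ with $i\ge1$ and $i+l\ge k-1$. For $k\ge2$, the coefficient of $\omega\eps^{k-2}$ is $K_k$.
\end{lemma}

\begin{proof}
We use a WKB expansion. Let $\Psi=\log(e^{\omega\Lambda}e^{p\cdot z})$, a formal series in $p,\omega,\eps$ with coefficients in $\cA$. Then $\Gamma=\Psi(\Id)$, and
\[
\Psi|_{\omega=0}=p\cdot z,\qquad\partial_\omega\Psi=\sum_{k\ge2}\eps^{k-2}e^{-\Psi}C_k(D)e^\Psi .
\]
Give $p^\alpha\omega^i\eps^l$ the weight $|\alpha|-i-l$. We claim that every monomial in $\Psi$ has weight at most $1$, and argue by induction on $i$. The expression $e^{-\Psi}C_k(D)e^\Psi$ is a sum of products of at most $k$ derivatives of $\Psi$. So the terms of the right side of degree $i$ in $\omega$ have weight at most $k-(k-2)=2$. Integrating in $\omega$ lowers the weight by one, which proves the claim.

Terms with $i=0$ vanish at $\Id$. The coefficient of $\omega\eps^{k-2}$ in $\Gamma$ is $(C_k(D)e^{p\cdot z})(\Id)$. Its degree $k$ part is $K_k(p)$, because $D_az_b(\Id)=\delta_{ab}$.
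\end{proof}

For a polynomial $P$, define the tilted expectation $\mathsf E_p[P]=\E_\sigma[P(z)e^{p\cdot z}]/\E_\sigma e^{p\cdot z}$. The moment--cumulant formula reads
\begin{equation}\label{eq:tilt}
\mathsf E_p[z_{c_1}\cdots z_{c_r}]=\sum_\pi\prod_{B\in\pi}\partial_B\Gamma(p),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,r\}$ and $\partial_B=\prod_{i\in B}\partial_{c_i}$.

\subsection{Proof of Theorem \ref{thm:compose}}

\paragraph{Part (a).} Here $M\to\infty$ and $\eps=O(\omega)$. By Lemma \ref{lem:cumulant}, the series $\widetilde\Gamma(u)=\omega\Gamma(u/\omega)$ has bounded coefficients. Its linear part tends to $0$ and its quadratic part tends to $|u|^2/2$. Since $(\partial_B\Gamma)(u/\omega)=\omega^{|B|-1}\partial_B\widetilde\Gamma(u)$, formula \eqref{eq:tilt} gives
\[
\mathsf E_{u/\omega}[P]=P(\nabla\widetilde\Gamma(u))+O(\omega).
\]
Moreover, $\nabla\widetilde\Gamma(u)$ equals $u$, plus bounded terms of degree at least $2$, plus $o(1)$.

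Fix $L$, and consider the map $P\mapsto\mathsf E_{u/\omega}[P]$ on polynomials of degree at most $L$, with the output truncated at degree $L$. Its matrix is within $o(1)$ of a triangular matrix with unit diagonal and bounded entries. So it has a uniformly bounded inverse. Let $s_c$ be the preimage of $u_c$. Then
\[
\E_\sigma[s_c(z)e^{p\cdot z}]=\omega p_c\,\E_\sigma e^{p\cdot z}
\]
through degree $L$ in $p$. This is the hypothesis of Lemma \ref{lem:chart} with $\phi=\omega=\sigma^2$. Theorem \ref{thm:criterion} now gives stability.

\paragraph{Part (b).} Restrict to a sequence of strengths along which $\delta:=M\eps=\sigma\sqrt M\to0$ and $M$ is either constant or divergent. The restricted augmentation has a shape. We have $\eps\le\sigma\le\delta$ and $\omega=\delta\eps=o(\eps)$. Lemma \ref{lem:cumulant} gives $\Gamma(u/\eps)=M(K(u)+o(1))$, and hence
\[
(\partial_B\Gamma)(u/\eps)=M\eps^{|B|}\big(\partial_BK(u)+o(1)\big).
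\]
Since $M\eps^{|B|}\le\delta^{|B|}$, formula \eqref{eq:tilt} gives
\begin{equation}\label{eq:tiltb}
\mathsf E_{u/\eps}[z_c]=\delta\big(\partial_cK(u)+o(1)\big),\qquad\mathsf E_{u/\eps}[z^\alpha]=O(\delta^{|\alpha|}).
\end{equation}

Suppose the augmentation is stable. Fix $k\ge2$, and use Theorem \ref{thm:criterion} to obtain a Stein pair of accuracy $L>2k$. By Lemmas \ref{lem:limit} and \ref{lem:pearson}(i), along a subsequence $s_a$ has order $1$ and profile $\kappa\xi_a$, with $\kappa\ne0$. Fix $a\ne b$ and write $[D_a,D_b]=\sum_c\beta_cD_c$, with constants $\beta_c$. Applying \eqref{eq:stein} to $D_bh$, $D_ah$ and $h$ eliminates $\phi$:
\[
\E_\sigma[s_aD_bh-s_bD_ah]=\E_\sigma\big[\phi\,[D_a,D_b]h\big]+O(\sigma^L)=\E_\sigma[v_0h]+O(\sigma^L),\qquad v_0=\sum_c\beta_cs_c .
\]
Put $v_c=s_aD_bz_c-s_bD_az_c$ for $1\le c\le d$. It has order $1$ and profile $\kappa(\xi_a\mathbf 1_{c=b}-\xi_b\mathbf 1_{c=a})$. Replace $v_0,\dots,v_d$ by their Taylor polynomials of degree $L$ in $z$. These polynomials have bounded coefficients, their constant terms are $o(\sigma)$, and their linear parts converge to the profiles. Letting $h$ range over the monomials in $z$, we obtain
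\[
\sum_{c=1}^dp_c\,\mathsf E_p[v_c]=\mathsf E_p[v_0]+O(\sigma^L).
\]

Substitute $p=u/\eps$, multiply by $\eps/\delta$, and take the part of degree $k$ in $u$. By \eqref{eq:tiltb}, the left side tends to $\kappa(u_b\partial_aK_k-u_a\partial_bK_k)$. The first term on the right is $O(\eps)$. The second is $O(\sigma^L\eps^{-k})=O(\sigma^{L-2k})$, because $\eps\ge\sigma^2$. Hence $u_b\partial_aK_k=u_a\partial_bK_k$ for all $a$, $b$ and $k$. As $d\ge2$, this means that $K$ is radial. So $\mu$ is elliptical, contrary to assumption.

\paragraph{Power laws.} If $\sigma=M^{-\gamma}$ with $\gamma$ rational, then $\omega$ and $\eps$ are positive rational powers of $\sigma$. By \eqref{eq:semigroup}, the augmentation is analytic. Since $M\sigma^2=M^{1-2\gamma}$, the final claim follows from (a), (b) and Theorem \ref{thm:dyn}.\hfill$\square$

\end{document}
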